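# Underdamped stochastic optimal transport at low friction: a sharp entropic bound, and the limiting cost for a piecewise-parabolic bit and for large systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering an underdamped diffusion by a force that depends only on position, at minimal Kullback–Leibler divergence from free diffusion, is a non-convex problem. Beyond Gaussian states it has been studied analytically near the overdamped limit. We treat the opposite limit, in which the quality factor $\varepsilon$ is large.

We first prove a lower bound on the cost of every protocol, valid for all $\varepsilon$ and in every dimension. Its main term is $\varepsilon^2$ times an explicit function of the duration and of the initial and final entropies.

We then consider equilibrium end states whose potentials grow at least quadratically and at most polynomially, with a terminal penalty of weight proportional to $\varepsilon^2$. The bound gives the exact limiting cost in two settings. The first is fixed dimension, when the sublevel sets of each potential have the volumes of those of a paraboloid. This includes the erasure of a piecewise-parabolic double-well bit. The second is the thermodynamic limit, for potentials of any shape whose limiting free energy exists and is differentiable. When the target is imposed exactly, we prove that the bound is asymptotically attained for centred isotropic Gaussian end states.

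## 1. Introduction

A Schrödinger bridge answers two simultaneous demands on the drift of a diffusion:

- it must carry one given distribution into another in a given time;
- the law of the paths must stay as close as possible, in Kullback–Leibler divergence, to that of a reference process.

When the drift may depend on the whole state, the problem is convex and well understood, for both overdamped [1] and underdamped [2] dynamics.

A nanomechanical memory is controlled differently. The experimenter shapes a potential, so the force sees the position and not the momentum. The Landauer erasure experiments on cantilevers [3, 4] are of this kind, and they operate at low friction: the quality factor in [4] is about 7.

Sanders, Baldovin and Muratore-Ginanneschi [5] derived optimality conditions for the bridge under this restriction, and expanded them formally around the overdamped limit. Sanders, Lucente, Baldovin and Muratore-Ginanneschi [6] replaced the final constraint by a penalty and minimized the cost with a neural network. They ask how the accuracy of such computations can be assessed, and point out that their non-Gaussian benchmarks apply only near the overdamped limit. Since the problem is not convex, the optimality conditions alone do not certify a global minimum.

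Here we study low friction. Let $s_i$ and $s_f$ be the phase-space entropies per degree of freedom of the end states, and let $T$ be the duration in units of the momentum relaxation time. Our results concern the quantity

$$
\varepsilon^2\,\Phi_T(s_i,s_f)=\frac{32}{27}\,\varepsilon^2\,\frac{(e^{T/2}-1)^4}{\big(e^{2(s_f+T)/3}-e^{2s_i/3}\big)^3}.
$$

Our first contribution is that this quantity bounds from below the cost per degree of freedom of every protocol, up to explicit boundary terms (Theorem 1). The bound needs only finite initial entropy and second moments, and no regularity of the force.

The second is that the bound is sharp. For equilibrium end states of quadratic to polynomial growth, and penalty weight $m\varepsilon^2$, we compute the limiting cost in two settings:

- in fixed dimension, for potentials that are rearrangements of paraboloids (Theorem 2);
- in the thermodynamic limit, for all shapes with a differentiable limiting free energy (Theorem 3). This includes many copies of the quartic wells of [6].

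As $m\to\infty$ the normalized limiting cost tends to $\Phi_T(s_i,s_f)$. The distances between wells, which govern overdamped transport, have dropped out.

Several ingredients have precedents.

- Lu [7] and Li and Lu [8] obtain relaxation rates by differentiating a transport distance twice along a kinetic equation. This produces the stress tensor contracted with the derivative of a Brenier map, and Eq. (12) below is a version of their inequality.
- The determinant estimate that follows Eq. (12) is the one used by Cordero-Erausquin [9] and Serre [10].
- That only momentum-dependent forces can pump entropy is the observation of Kim and Qian [11].
- Lemma 3 adds control of moments to a controllability theorem of Kazandjian, Pozzoli and Sigalotti [12]. Like them, we use shears [13] and permutations of cubes.

Related results concern different quantities. Odajima et al. [14] bound the kinetic temperature reachable with bounded stiffness, and Rolandi et al. [15] find collective savings in dissipated work. To our knowledge, the bound and the limiting costs below are new.

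## 2. Formulation of the problem

We use the dynamics of [6], with $q,p\in\mathbb R^d$:

$$
dq_t=\varepsilon p_t\,dt,\qquad dp_t=\big(-p_t+\varepsilon F_t(q_t)\big)\,dt+\sqrt2\,dw_t,\qquad 0\le t\le T. \tag{1}
$$

Here $\varepsilon$ is the quality factor of the trap $|q|^2/2$. We write $z=(q,p)$ and denote its law at time $t$ by $f_t$.

A *protocol* is a Borel force $F$, together with a weak solution of (1), whose running cost

$$
\mathcal K=\frac{\varepsilon^2}{4}\int_0^T\mathbb E|F_t(q_t)|^2\,dt
$$

is finite. This cost is the Kullback–Leibler divergence from free diffusion. The optimal total cost is

$$
\mathcal C(\varepsilon,M)=\inf\big\{\mathcal K+M\,\mathrm{KL}(f_T|\rho_f)\ :\ f_0=\rho_i\big\}.
$$

The full bridge, $M=\infty$, imposes $f_T=\rho_f$.

Our lower bounds hold for all protocols. Our upper bounds use only gradient forces that are globally Lipschitz in $q$ and piecewise continuous in $t$, though not always confining. The results therefore hold for any admissible class between these two.

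### 2.1 Boundary conditions

The end states are $\rho_{i,f}=e^{-H_{i,f}}$, with $H_{i,f}=|p|^2/2+U_{i,f}(q)+\text{const}$. The potentials are continuous and satisfy

$$
c|q|^2-Cd\le U_{i,f}(q)\le C\sum_{j=1}^d\big(1+|q_j|^r\big) \tag{2}
$$

for some $c,C>0$ and $r\ge2$. The additive constants in $H_{i,f}$ are then $O(d)$, so $H_{i,f}$ obey bounds of the same form in the $2d$ variables $z$.

### 2.2 Entropy and the function $\Phi_T$

Let $h(f)=-\int f\ln f$, with $h=-\infty$ for a law without density. On phase space we set

$$
s(f)=\frac{h(f)}{d}-\ln(2\pi e).
$$

With $\Lambda=2(e^{T/2}-1)$ and $\Delta=e^{2(b+T)/3}-e^{2a/3}$, define

$$
\Phi_T(a,b)=\frac{2}{27}\,\frac{\Lambda^4}{\Delta^3}\quad\text{if }b>a-T, \tag{3}
$$

and $\Phi_T(a,b)=\infty$ otherwise. This function is continuous with values in $(0,\infty]$, and non-increasing in $b$.

## 3. Analytical methods

We measure the force, the local mean momentum and the spatial width by

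$$
\phi(t)^2=\frac{\mathbb E|F_t(q_t)|^2}{d},\qquad v_t^2=\frac{\mathbb E\big|\mathbb E[p_t|q_t]\big|^2}{d},\qquad \ell_t^2=\frac{\mathbb E|q_t-\mathbb Eq_t|^2}{d}.
$$

In an equilibrium state $v_t=0$.

**Theorem 1.** *Let $d\ge1$ and $\varepsilon,T>0$, and let $f_0$ have finite entropy and second moment. Every protocol satisfies $s(f_T)>s(f_0)-T$ and*

$$
\int_0^Te^{t/4}\phi(t)\,dt\ \ge\ 2\sqrt{\Lambda\,\Phi_T\big(s(f_0),s(f_T)\big)}-\mathcal B, \tag{4}
$$

*where*

$$
\mathcal B=\frac{v_0+e^{T/4}v_T}{\varepsilon}+\frac{3e^{T/4}\ell_T}{4\varepsilon^2}.
$$

*Consequently*

$$
\sqrt{\frac{\mathcal K}{d\,\varepsilon^2}}\ \ge\ \sqrt{\Phi_T\big(s(f_0),s(f_T)\big)}-\frac{\mathcal B}{2\sqrt\Lambda}. \tag{5}
$$

The proof combines two facts. A particle can shed entropy only while it is hotter than the bath (Lemma 1). A hot cloud of low entropy can be held together only by a large force (Lemma 2).

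### 3.1 Standard tools

**(a) Brenier maps.** Let $\varrho$ be a smooth positive density on $\mathbb R^d$ with finite second moment. There is a convex $\psi$ such that $\nabla\psi$ pushes $\varrho$ to the standard Gaussian. This map maximizes $\mathbb E[X\cdot Z]$ among all couplings of the two laws, and it is a smooth diffeomorphism of $\mathbb R^d$ [16, Corollary 5]. For $d=1$ this is elementary.

**(b) Continuity equations.** Let a weakly continuous curve of densities with finite second moments solve $\partial_tf+\nabla\cdot(\mathbf bf)=0$, with $\iint|\mathbf b|^2f\,dz\,dt<\infty$. Then some random absolutely continuous integral curve of $\mathbf b$ has law $f_t$ at every time [17, Theorem 8.2.1]. If the Fisher information $I(f_t)=\int|\nabla f_t|^2/f_t$ is bounded, then $h(f_t)$ is absolutely continuous, with derivative $-\int\mathbf b\cdot\nabla f_t$ [17, §§10.1.2 and 10.4].

**(c) Entropy powers.** On $\mathbb R^k$ put $N=e^{2h/k}/(2\pi e)$. Then [18]:

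- $N\le(\det\mathrm{Cov})^{1/k}$;
- $NI\ge k$ (Stam's inequality);
- $N(X+Y)\ge N(X)+N(Y)$ for independent $X,Y$ (the entropy power inequality).

We write $\mathcal W_r$ for the Wasserstein distance of order $r$. The entropy $h$ is upper semicontinuous for $\mathcal W_2$.

### 3.2 Smoothing

Since $\mathcal K<\infty$, the second moments of $f_t$ are bounded on $[0,T]$. Let $(\xi_0,\zeta_0)$ be a centred Gaussian vector with covariance $\delta^2\,\mathrm{Id}$, independent of the process. Evolve it by $\dot\xi=\varepsilon\zeta$, $\dot\zeta=-\zeta$, and put

$$
(\tilde q_t,\tilde p_t)=(q_t+\xi_t,\ p_t+\zeta_t).
$$

This process solves (1) with the same random force $F_t(q_t)$. Its density $\tilde f_t$ is a convolution with a non-degenerate Gaussian. It is therefore smooth, positive and bounded, and its Fisher information is bounded uniformly in $t$.

Set $S=\nabla_p\ln\tilde f_t$ and $\tilde F_t(q,p)=\mathbb E[F_t(q_t)\,|\,\tilde q_t=q,\tilde p_t=p]$. By Itô's formula, $\tilde f$ solves the continuity equation with the square-integrable field

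$$
\mathbf b=\big(\varepsilon p,\ -p+\varepsilon\tilde F-S\big). \tag{6}
$$

Since $\int\nabla_p\tilde f_t\,dp=0$, we also have

$$
\mathbb E[S\,|\,\tilde q_t]=0. \tag{7}
$$

Define an entropic width $\sigma(t)$ and an entropic temperature $\theta(t)$ by

$$
\sigma^2=\frac{e^{2h(\tilde q_t)/d}}{2\pi e},\qquad\theta=\frac{e^{2h(\tilde p_t|\tilde q_t)/d}}{2\pi e}.
$$

Writing $\tilde s=s(\tilde f_t)$, we have $e^{\tilde s}=\sigma\sqrt\theta$.

### 3.3 Entropy balance

**Lemma 1.** *Fix $\kappa\in(0,1)$. The function $\tilde s$ is absolutely continuous and*

$$
\dot{\tilde s}\ \ge\ -1+\frac{1-\kappa}{\theta}-\dot\Xi\qquad\text{a.e.}, \tag{8}
$$

*where $\Xi$ is absolutely continuous and non-decreasing, $\Xi(0)=0$, and $\Xi(T)\to0$ as $\delta\to0$.*

*Proof.* By (b), (6) and integration by parts,

$$
\frac{d}{dt}h(\tilde f_t)=-d+\mathbb E|S|^2-\varepsilon\,\mathbb E[F_t(q_t)\cdot S].
$$

Let $e_\delta(t)=\big\|F_t(q_t)-\mathbb E[F_t(q_t)|\tilde q_t]\big\|_{L^2}$. By (7), the last term is at most

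$$
\varepsilon e_\delta\|S\|_{L^2}\le\kappa\,\mathbb E|S|^2+\frac{\varepsilon^2e_\delta^2}{4\kappa}
$$

in absolute value. Stam's inequality for the conditional laws of $\tilde p_t$, followed by Jensen's inequality, gives $\mathbb E|S|^2\ge d/\theta$. This proves (8) with $\dot\Xi=\varepsilon^2e_\delta^2/(4\kappa d)$.

For every bounded continuous $G$ we have $e_\delta(t)\le\|F_t(q_t)-G(\tilde q_t)\|_{L^2}$. Such functions are dense in $L^2$ of the law of $q_t$, so $e_\delta(t)\to0$ for a.e. $t$. Since $e_\delta^2\le d\phi^2$, dominated convergence gives $\Xi(T)\to0$. ∎

This is the only step that uses the restriction to forces depending on position.

### 3.4 An entropic virial inequality

By (b) there is a random curve $(X_t,P_t)$ with law $\tilde f_t$ such that

$$
\dot X=\varepsilon P,\qquad\ddot X+\dot X=\varepsilon^2\tilde F-\varepsilon S. \tag{9}
$$

In place of the variance used in the classical virial identity, we take

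$$
\Sigma(t)=\frac1d\,\sup_Z\ \mathbb E[X_t\cdot Z],
$$

where $Z$ ranges over the standard Gaussian vectors on the same probability space. By (a), the supremum is attained at $Z_t=\nabla\psi_t(X_t)$.

Let $\tilde v_t$ and $\tilde\ell_t$ denote $v_t$ and $\ell_t$ for the smoothed process. Then $0\le\Sigma(t)\le\tilde\ell_t$.

**Lemma 2.** *The function $\Sigma$ is Lipschitz, $\dot\Sigma$ has bounded variation, and, as measures on $(0,T)$,*

$$
\ddot\Sigma+\dot\Sigma\ \ge\ \varepsilon^2\Big(\frac\theta\sigma-\phi\Big). \tag{10}
$$

*Moreover $\dot\Sigma(0^+)\ge-\varepsilon\tilde v_0$ and $\dot\Sigma(T^-)\le\varepsilon\tilde v_T$.*

*Proof.*

**Step 1: semiconvexity.** The functions $t\mapsto\mathbb E[X_t\cdot Z]/d$ are uniformly Lipschitz. Their second derivatives are at least $-\|\ddot X_t\|_{L^2}/\sqrt d$, which is integrable and does not depend on $Z$. Hence $\Sigma$ is a Lipschitz convex function minus a function with integrable second derivative.

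The singular part of $\ddot\Sigma$ is therefore non-negative, and it suffices to prove (10) almost everywhere.

The function $t'\mapsto\mathbb E[X_{t'}\cdot Z_t]/d$ touches $\Sigma$ from below at $t$. At $t=0$ and $t=T$ this gives the two endpoint bounds, because $Z_t$ is a function of $X_t$. At points of differentiability it gives

$$
\dot\Sigma(t)=\mathbb E[\dot X_t\cdot Z_t]/d. \tag{11}
$$

**Step 2: recoupling.** Fix $t$ at which $\Sigma$ has a second-order Taylor expansion, (9) holds almost surely, and $\ddot X$ has a Lebesgue point as an $L^2$-valued function. Almost every $t$ qualifies. We drop the index $t$ and put $\mathsf A=\nabla^2\psi(X)$. In $L^2$,

$$
X_{t\pm\tau}=X\pm\tau\varepsilon P+\tfrac12\tau^2\ddot X+o(\tau^2).
$$

Take a smooth, compactly supported matrix field $\mathsf C(q,p)$ and define

$$
u_j=\frac1{\tilde f}\sum_k\partial_{p_k}\mathsf C_{jk},\qquad u'_k=-\frac1{\tilde f}\sum_j\partial_{q_j}\mathsf C_{jk}.
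$$

The field $\tilde f\,(u,u')$ is divergence-free, so the flow of $(u,u')$ preserves $\tilde f$. Run this flow from $(X,P)$ for times $\pm\tau$, and apply $\nabla\psi$ to the resulting positions. We obtain two vectors

$$
Z_\pm=Z\pm\tau\mathsf Au+O(\tau^2)
$$

that are exactly standard Gaussian. The remainder is uniform, and $Z_\pm=Z$ unless $(X,P)$ lies in a fixed compact invariant set.

Let $\psi^*$ be the Legendre transform of $\psi$, so that $\nabla\psi^*(Z)=X$ and $\nabla^2\psi^*(Z)=\mathsf A^{-1}$. Invariance of $\tilde f$ gives $\mathbb E[\psi^*(Z_\pm)-\psi^*(Z)]=0$. Expanding this identity,

$$
\mathbb E[X\cdot(Z_\pm-Z)]=-\tfrac12\tau^2\,\mathbb E[u\cdot\mathsf Au]+O(\tau^3).
$$

Now use $\Sigma(t\pm\tau)\ge\mathbb E[X_{t\pm\tau}\cdot Z_\pm]/d$ and add the two inequalities. Subtracting $2\Sigma(t)$, dividing by $\tau^2$ and letting $\tau\to0$ gives

$$
\ddot\Sigma\ \ge\ \frac1d\Big(\mathbb E[\ddot X\cdot Z]+2\varepsilon\,\mathbb E[P\cdot\mathsf Au]-\mathbb E[u\cdot\mathsf Au]\Big).
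$$

**Step 3: optimization over $u$.** Restrict $\mathsf C$ to be supported in $\{|q|<R\}$. Consider the Hilbert space of vector fields on this set, with scalar product $\mathbb E[u_1\cdot\mathsf Au_2]$.

A field $u_1$ is orthogonal to all our fields $u$ exactly when $\nabla_p(\mathsf Au_1)=0$, that is, when $u_1$ depends on $q$ only. The projection of $P$ onto the closure of our fields is therefore $P-\mathbb E[P|X]$.

Take the supremum over $u$ and let $R\to\infty$. Adding (11), and using (9) and (7), we find

$$
\ddot\Sigma+\dot\Sigma\ \ge\ \frac{\varepsilon^2}{d}\Big(\mathbb E\operatorname{tr}\big(\mathsf A\,\mathrm{Cov}(P|X)\big)+\mathbb E[\tilde F\cdot Z]\Big). \tag{12}
$$

**Step 4: entropies.** By Cauchy–Schwarz, $\mathbb E[\tilde F\cdot Z]\ge-d\phi$. The change of variables $Z=\nabla\psi(X)$ gives

$$
\mathbb E\ln\det\mathsf A=h(Z)-h(X)=-d\ln\sigma.
$$

By (c), $\mathbb E\ln\det\mathrm{Cov}(P|X)\ge d\ln\theta$. The arithmetic–geometric mean inequality and Jensen's inequality now yield

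$$
\frac1d\,\mathbb E\operatorname{tr}\big(\mathsf A\,\mathrm{Cov}(P|X)\big)\ \ge\ \mathbb E\Big[\big(\det\mathsf A\,\det\mathrm{Cov}(P|X)\big)^{1/d}\Big]\ \ge\ \frac\theta\sigma.
$$

Inserting both bounds in (12) proves (10). ∎

### 3.5 Proof of Theorem 1

Integrate (10) against $e^{t/4}$. After integration by parts, the left side is

$$
\Big[e^{t/4}\big(\dot\Sigma+\tfrac34\Sigma\big)\Big]_{0^+}^{T^-}-\frac3{16}\int_0^Te^{t/4}\,\Sigma\,dt.
$$

The last integral can be large, since a protocol may scatter the particle over great distances. It has the favourable sign, so we discard it. With $\tilde{\mathcal B}$ denoting $\mathcal B$ for the smoothed process,

$$
\int_0^Te^{t/4}\,\frac\theta\sigma\,dt\ \le\ \int_0^Te^{t/4}\phi\,dt+\tilde{\mathcal B}. \tag{13}
$$

Next put $n(t)=\exp\big(\tfrac23(\tilde s+t+\Xi)\big)$ and $c_\kappa=\tfrac23(1-\kappa)$. Lemma 1 says that $\dot n\ge c_\kappa n/\theta>0$. Therefore

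$$
\frac\theta\sigma=\theta^{3/2}e^{-\tilde s}=e^{t+\Xi}\Big(\frac\theta n\Big)^{3/2}\ \ge\ c_\kappa^{3/2}\,e^t\,\dot n^{-3/2}.
$$

Hölder's inequality gives

$$
\Lambda=\int_0^Te^{t/2}\,dt\ \le\ \Big(\int_0^Te^{5t/4}\,\dot n^{-3/2}\,dt\Big)^{2/5}\big(n(T)-n(0)\big)^{3/5}.
$$

Combining these two inequalities with (13),

$$
c_\kappa^{3/2}\,\Lambda^{5/2}\,\big(n(T)-n(0)\big)^{-3/2}\ \le\ \int_0^Te^{t/4}\phi\,dt+\tilde{\mathcal B}. \tag{14}
$$

Now let $\delta\to0$.

- Independence of the smoothing gives $\tilde v_t\le v_t+\delta$ and $\tilde\ell_T\to\ell_T$.
- Smoothing increases entropy, so $n(0)\ge e^{2s(f_0)/3}$.
- Upper semicontinuity gives $\limsup n(T)\le e^{2(s(f_T)+T)/3}$.

The right side of (14) stays bounded, which forces $s(f_T)>s(f_0)-T$. Letting $\kappa\to0$ gives (4). Finally, (5) follows from

$$
\int_0^Te^{t/4}\phi\,dt\ \le\ \sqrt\Lambda\,\|\phi\|_{L^2}=2\sqrt{\Lambda\,\mathcal K/(d\varepsilon^2)}. \tag{15}
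$$

This completes the proof. ∎

## 4. Constructive methods

The protocols that approach the bound have three stages:

1. Quickly rearrange the initial state into a single harmonic well.
2. Vary the stiffness of this well during almost all of $[0,T]$.
3. Quickly rearrange the result into the target well.

The first and last stages cost only $O(\varepsilon)$.

### 4.1 Fast rearrangements

Consider the frictionless system $\dot q=p$, $\dot p=-\nabla V$, where $V$ is piecewise constant in time and has a globally Lipschitz gradient. We call its map $\Psi$ over any finite time $\tau$ *mechanical*. Mechanical maps are Lipschitz and closed under composition.

Playing the same potentials $\varepsilon$ times faster in (1) takes time $\tau/\varepsilon$. On the fast clock, friction is of order $\varepsilon^{-1}$ and noise of order $\varepsilon^{-1/2}$. By Gronwall's lemma, an initial point $z$ bounded in $L^r$ is sent to $\Psi(z)+O(\varepsilon^{-1/2})$ in $L^r$. The running cost is $O(\varepsilon)$.

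Two densities are *equimeasurable* if their superlevel sets have the same volumes. We write $f^*$ for the radially decreasing density on $\mathbb R^{2d}$ that is equimeasurable with $f$.

**Lemma 3.** *Let $f,g$ be equimeasurable probability densities on $\mathbb R^{2d}$ with finite moments of order $r$. For every $\eta>0$ there is a mechanical map $\Psi$ with $\mathcal W_r(\Psi_\#f,g)<\eta$.*

*Proof.* Let $\mathcal G$ be the set of Lipschitz maps that can be approximated by mechanical maps in $L^r(\mu)$, for every law $\mu$ with finite moment of order $r$. It suffices to find $\Psi$ in $\mathcal G$.

This set is closed under composition: approximate the outer map first, and then the inner map with an error small compared with the Lipschitz constant of the first approximation. By dominated convergence, $\mathcal G$ also contains every Lipschitz pointwise limit of its elements under a uniform bound $|\Psi_n(z)|\le C(1+|z|)$.

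**Step 1: Hamiltonian flows.** Applying $V/\tau$ for a time $\tau\to0$ shows that $\mathcal G$ contains the kick $(q,p)\mapsto(q,p-\nabla V(q))$. A quarter period of the harmonic oscillator gives $\mathsf R:(q,p)\mapsto(p,-q)$.

Linear kicks and $\mathsf R$ generate the linear symplectic group, which acts transitively on non-zero linear forms. The flow of any Hamiltonian $c\cos(k\cdot z+\varphi)$ is thus linearly conjugate to a kick, and belongs to $\mathcal G$. By the Lie–Trotter formula, so does the flow of any finite sum of such Hamiltonians. The Trotter products have uniformly bounded displacement, as required.

A Hamiltonian in $C_c^\infty$ is approximated by finite Riemann sums of its Fourier integral. Their gradients are uniformly bounded and converge locally uniformly. Hence its flow belongs to $\mathcal G$ as well.

**Step 2: permutations.** Divide $Q=[-R,R]^{2d}$ into equal small cubes. The union of two cubes with a common face has the form $D\times D'$. Here $D$ is a rectangle in a conjugate plane, with coordinate $x=(q_j,p_j)$ measured from its centre, and $D'$ is a cube in the remaining variables $x'$.

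Choose a norm $\|\cdot\|$ on the plane, smooth away from $0$, whose unit ball lies in $D$ and nearly fills it. By homogeneity, all non-trivial orbits of the Hamiltonian $\|x\|^2$ have the same period $\Pi$. By symmetry, the half-period map is $x\mapsto-x$.

Choose $\chi_1\in C_c^\infty(0,1)$ equal to the identity on most of $(0,1)$, and $\chi_2\in C_c^\infty(D')$ equal to $1$ on most of $D'$. The time-one map of

$$
\tfrac12\Pi\,\chi_1(\|x\|^2)\,\chi_2(x')
$$

exchanges the two cubes, apart from a set of arbitrarily small volume, and fixes everything outside them.

Composing such maps, we realize any permutation of the cubes up to an arbitrarily small volume. The resulting element of $\mathcal G$ preserves volume and is the identity outside $Q$.

**Step 3: matching.** Let $\bar f,\bar g$ be the cube averages of $f1_Q,g1_Q$. Choose the permutation that orders the values of $\bar f$ like those of $\bar g$. The remaining $L^1$ difference is $\|\bar f^*-\bar g^*\|_1$. Rearrangement contracts $L^1$ distances and $f^*=g^*$, so

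$$
\|\bar f^*-\bar g^*\|_1\le\|\bar f-f\|_1+\|\bar g-g\|_1.
$$

Refining the cubes, we obtain maps $\Psi\in\mathcal G$ with

$$
\int_Q|\Psi_\#f-g|\le\int_{Q^c}(f+g)+o(1).
$$

Since $\sup_Q|z|\le\sqrt{2d}\,\inf_{Q^c}|z|$, it follows that

$$
\int|z|^r\,|\Psi_\#f-g|\ \le\ C_{d,r}\int_{Q^c}|z|^r(f+g)+o(1).
$$

The left side bounds $2^{1-r}\mathcal W_r(\Psi_\#f,g)^r$, and the integral on the right vanishes as $R\to\infty$. ∎

### 4.2 The three-stage protocol

Put $H^*_{i,f}=-\ln\rho^*_{i,f}$. The level sets of $H_{i,f}$ are null, by Fubini's theorem in $p$. Thus $H^*_{i,f}$ is a continuous, strictly increasing function of $|z|$. It is determined by

$$
|\{H\le H^*(z)\}|=|B_{|z|}|=\frac{\pi^d|z|^{2d}}{d!}, \tag{16}
$$

where $B_R$ is the ball of radius $R$. The centred cube of volume $|B_{|z|}|$ has side at most $C|z|/\sqrt d$. Applying (2) on this cube gives

$$
H^*_f(z)\le Cd\,\Big(1+\big(|z|^2/d\big)^{r/2}\Big). \tag{17}
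$$

**Proposition 1.** *Assume (2). Let $z^*$ have law $\rho_i^*$, and define $a$ by $e^a=\mathbb E|z^*|^2/(2d)$. Take $b>a-T$ and put*

$$
\nu=e^b-e^{a-T},\qquad y=e^{-T/2}z^*+\sqrt\nu\,G,
$$

*where $G$ is an independent standard Gaussian vector. Then, for every $m\in(0,\infty)$,*

$$
\limsup_{\varepsilon\to\infty}\frac{\mathcal C(\varepsilon,m\varepsilon^2)}{d\,\varepsilon^2}\ \le\ \Phi_T(a,b)+m\Big[\frac{\mathbb EH_f^*(y)}{d}-\ln\Big(2\pi e\,\big(e^{s(\rho_i)-T}+\nu\big)\Big)\Big]. \tag{18}
$$

*Proof.*

**Step 1: the schedule.** With $\Delta$ as in (3), define

$$
n(t)=e^{2a/3}+\Delta\,\frac{e^{t/2}-1}{e^{T/2}-1},\qquad J=e^{-t}n^{3/2},\qquad\frac1\omega=\dot J+J=\frac32\,e^{-t}n^{1/2}\,\dot n. \tag{19}
$$

Then $\omega$ is smooth and positive, $J(0)=e^a$, $J(T)=e^b$, and

$$
\frac14\int_0^T\omega^3J\,dt=\frac2{27}\int_0^Te^{2t}\,\dot n^{-3}\,dt=\Phi_T(a,b). \tag{20}
$$

We use the volume-preserving coordinates $x=(x_1,x_2)=(\sqrt\omega\,q,\ p/\sqrt\omega)$. In these coordinates, let $g_t$ be the law of

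$$
e^{-t/2}z^*+\sqrt{J(t)-e^{a-t}}\;G.
$$

It is rotation invariant, with variance $J(t)$ per coordinate, and $g_T$ is the law of $y$.

**Step 2: the fast stages.** Being radial, $g_T$ can be written as $\mathsf g(H_f^*)$ for some function $\mathsf g$. The density $g=\mathsf g(H_f)$ is equimeasurable with $g_T$, and $\int gH_f=\mathbb EH_f^*(y)$. All its moments are finite, by (2) and (17).

By Lemma 3, choose first a mechanical map $\Psi_2$ that sends $g_T$ to within $\eta_2$ of $g$ in $\mathcal W_r$. Then choose a mechanical map $\Psi_1$ that sends $\rho_i$ to within $\eta_1$ of $g_0$.

The protocol plays $\Psi_1$ on $[0,t_1]$, uses $U_t=\omega(t)^2|q|^2/2$ on $[t_1,t_2]$, and plays $\Psi_2$ on $[t_2,T]$. Both $t_1$ and $T-t_2$ are $O(1/\varepsilon)$.

**Step 3: the slow stage.** On $[t_1,t_2]$,

$$
dx=\Big[\varepsilon\omega\,\mathsf R+\operatorname{diag}\Big(\frac{\dot\omega}{2\omega},\,-1-\frac{\dot\omega}{2\omega}\Big)\Big]x\,dt+\Big(0,\ \sqrt{2/\omega}\;dw\Big).
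$$

Pass to the frame rotating by the angle $\vartheta=\varepsilon\int_{t_1}^t\omega$. There the drift matrix is $-\frac12\mathrm{Id}$ and the noise covariance is $\omega^{-1}\mathrm{Id}$, up to smooth multiples of $\cos2\vartheta$ and $\sin2\vartheta$. These oscillating terms have primitives of order $1/\varepsilon$.

Integration by parts and Gronwall's lemma give

$$
e^{-\vartheta\mathsf R}x_t=\mathsf L_t\,x_{t_1}+\mathcal N_t,\qquad\mathsf L_t=e^{-t/2}\,\mathrm{Id}+O(1/\varepsilon). \tag{21}
$$

Here $\mathcal N_t$ is a centred Gaussian vector, independent of $x_{t_1}$, with covariance $(J(t)-e^{a-t})\,\mathrm{Id}+O(1/\varepsilon)$.

Since $g_t$ is rotation invariant, the law of $x_t$ is within $O(\eta_1)+o(1)$ of $g_t$ in $\mathcal W_r$, uniformly on $[t_1,t_2]$. In this stage $|F|^2=\omega^3|x_1|^2$. By (20), the whole protocol has

$$
\frac{\mathcal K}{d\varepsilon^2}=\Phi_T(a,b)+O(\eta_1)+o(1).
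$$

**Step 4: the terminal cost.** We have $\mathrm{KL}(f_T|\rho_f)=\int f_TH_f-h(f_T)$. By construction,

$$
\mathcal W_r(f_T,g)\le\eta_2+O\big(\eta_1\operatorname{Lip}\Psi_2\big)+o(1),
$$

and by (2) the mean of $H_f$ is continuous for $\mathcal W_r$.

By Theorem 1, each fast stage lowers $s$ by at most its duration. The entropy power on $\mathbb R^{2d}$ is $e^s$, so the entropy power inequality applied to (21) gives

$$
\liminf_{\varepsilon\to\infty}e^{s(f_T)}\ge e^{s(\rho_i)-T}+\nu.
$$

Letting $\varepsilon\to\infty$, then $\eta_1\to0$, then $\eta_2\to0$ proves (18). ∎

## 5. Results

The limiting cost is expressed through the equilibrium thermodynamics of the end states. For $\beta>0$ let

$$
\Gamma^{(d)}_{i,f}(\beta)=\frac1d\ln\int\rho_{i,f}^{\,\beta}\,dz.
$$

These functions are convex and vanish at $\beta=1$. In fixed dimension we write $\Gamma=\Gamma^{(d)}$. In the thermodynamic limit, $\Gamma$ denotes the limit of $\Gamma^{(d)}$.

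In either case, set $s_{i,f}=-\Gamma'_{i,f}(1)-\ln(2\pi e)$ and

$$
s_\beta=\Gamma_f(\beta)-\beta\,\Gamma_f'(\beta)-\ln(2\pi e),\qquad D_\beta=(\beta-1)\,\Gamma_f'(\beta)-\Gamma_f(\beta).
$$

These are the entropy of the target state heated to temperature $1/\beta$, and its divergence from $\rho_f$, both per degree of freedom. Define

$$
\mathcal E(m)=\inf_{0<\beta\le1}\big\{\Phi_T(s_i,s_\beta)+m\,D_\beta\big\}. \tag{22}
$$

Performing the momentum integral shows that $\Gamma_f(\beta)+\frac12\ln\beta$ is convex. For $\beta\le1$ this implies

$$
s_\beta\ge s_f-\tfrac12\ln\beta,\qquad D_\beta\ge\tfrac12\big(\beta^{-1}-1+\ln\beta\big). \tag{23}
$$

A differentiable convex function is $C^1$, so $s_\beta$ is continuous. It follows from (23) that $\mathcal E(m)$ is finite and that

$$
\mathcal E(m)\uparrow\Phi_T(s_i,s_f)\qquad\text{as }m\to\infty. \tag{24}
$$

Call a potential $U$ *parabolic of width $\sigma$* if the sublevel sets of $U-\min U$ have the same volumes as those of $|q|^2/(2\sigma^2)$. Such a potential can have several wells.

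**Theorem 2 (fixed dimension).** *Fix $d$, $T>0$ and $m\in(0,\infty)$, and assume (2).*

1. *For all such end states, $\liminf_{\varepsilon\to\infty}\mathcal C(\varepsilon,m\varepsilon^2)/(d\varepsilon^2)\ge\mathcal E(m)$.*
2. *If $U_i,U_f$ are parabolic of widths $\sigma_i,\sigma_f$, then*
$$
\lim_{\varepsilon\to\infty}\frac{\mathcal C(\varepsilon,m\varepsilon^2)}{d\,\varepsilon^2}=\mathcal E(m)=\inf_{0<\beta\le1}\Big\{\Phi_T\Big(\ln\sigma_i,\ln\frac{\sigma_f}\beta\Big)+m\Big(\frac1\beta-1+\ln\beta\Big)\Big\}.
$$
3. *If $U_{i,f}=|q|^2/(2\sigma_{i,f}^2)$, the full bridge satisfies $\mathcal C(\varepsilon,\infty)/(d\varepsilon^2)\to\Phi_T(\ln\sigma_i,\ln\sigma_f)$.*

**Theorem 3 (thermodynamic limit).** *For each $d$, let $U_i,U_f$ satisfy (2) with constants independent of $d$. Suppose that $\Gamma^{(d)}_{i,f}$ converge pointwise on $(0,\infty)$ to differentiable functions. Then, for all $T>0$ and $m\in(0,\infty)$,*

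$$
\lim_{d\to\infty}\liminf_{\varepsilon\to\infty}\frac{\mathcal C(\varepsilon,m\varepsilon^2)}{d\,\varepsilon^2}=\lim_{d\to\infty}\limsup_{\varepsilon\to\infty}\frac{\mathcal C(\varepsilon,m\varepsilon^2)}{d\,\varepsilon^2}=\mathcal E(m).
$$

*The hypotheses hold for $d$ independent copies of any two one-dimensional end states satisfying (2). In that case $\varepsilon$ and $d$ may tend to infinity in any manner.*

### 5.1 Lower bounds

We treat both theorems together. Take a sequence of protocols with $\varepsilon\to\infty$, with $d$ fixed or $d\to\infty$, whose total cost divided by $d\varepsilon^2$ is bounded. Convergence of convex functions to a differentiable limit implies convergence of their derivatives, so $s(\rho_i)\to s_i$.

Gibbs' variational inequality reads

$$
h(f_T)\le\beta\int f_TH_f+d\,\Gamma_f^{(d)}(\beta). \tag{25}
$$

At $\beta=\frac12$ it gives $\mathrm{KL}(f_T|\rho_f)\ge\frac12\int f_TH_f-O(d)$. Hence $\int f_TH_f\le Cd$. By (2), the quantities $v_T$, $\ell_T$ and $s(f_T)$ are bounded above. In particular $\mathcal B\to0$.

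Theorem 1 also bounds $s(f_T)$ from below. Pass to a subsequence with $s(f_T)\to b$. Then (5) gives

$$
\liminf\frac{\mathcal K}{d\varepsilon^2}\ge\Phi_T(s_i,b).
$$

If $b\le s_f$, this is already at least the term $\beta=1$ of (22). If $b>s_f$, then $b=s_\beta$ for some $\beta<1$, by (23) and continuity. For this $\beta$, (25) gives $\liminf\mathrm{KL}(f_T|\rho_f)/d\ge D_\beta$.

In both cases the lower limit of the normalized total cost is at least $\mathcal E(m)$. This proves Theorem 2(1) and the lower bounds in Theorems 2(2) and 3. The lower bound in Theorem 2(3) is (5) itself. ∎

### 5.2 Upper bounds in fixed dimension

**Parabolic potentials.** Here $\rho^*_{i,f}$ is the centred Gaussian with covariance $\sigma_{i,f}\,\mathrm{Id}$ on $\mathbb R^{2d}$. Therefore

$$
s_i=\ln\sigma_i,\qquad s_\beta=\ln(\sigma_f/\beta),\qquad D_\beta=\beta^{-1}-1+\ln\beta.
$$

In Proposition 1 we have $a=s_i$. Take $b=s_\beta$, for any $\beta$ with $s_\beta>s_i-T$. Then $y$ is Gaussian with covariance $e^b\,\mathrm{Id}$, and the bracket in (18) equals $D_\beta$. This proves Theorem 2(2).

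**The Gaussian full bridge.** We may assume that $\Phi_T(\ln\sigma_i,\ln\sigma_f)$ is finite. Take $J,\omega$ from (19), with $a=\ln\sigma_i$ and $b=\ln\sigma_f$.

Choose a smooth function $\hat\sigma>0$, equal to $\sigma_i$ near $0$ and to $\sigma_f$ near $T$, such that

$$
\int_0^Te^{2t}\hat\sigma^2\,dt=\int_0^Te^{2t}\,\frac J\omega\,dt.
$$

Define $\hat J>0$ by $\frac d{dt}\hat J^2=-2\hat J^2+2\hat\sigma^2$ and $\hat J(0)=\sigma_i$. The function $J$ solves the same equation with $J/\omega$ in place of $\hat\sigma^2$, so $\hat J(T)=J(T)=\sigma_f$. Apply the force

$$
F_t(q)=-\Big(\frac{\hat J^2}{\hat\sigma^4}-\frac{\ddot{\hat\sigma}+\dot{\hat\sigma}}{\varepsilon^2\hat\sigma}\Big)\,q.
$$

The covariance equations show that each pair $(q_j,p_j)$ is Gaussian, with position variance $\hat\sigma^2$, cross-covariance $\hat\sigma\dot{\hat\sigma}/\varepsilon$ and covariance determinant $\hat J^2$. Thus $f_T=\rho_f$ exactly, and

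$$
\frac{\mathcal K}{d\varepsilon^2}\to\frac14\int_0^T\frac{\hat J^4}{\hat\sigma^6}\,dt.
$$

Now let $\hat\sigma\to\sqrt{J/\omega}$ on $(0,T)$, keeping it bounded above and away from zero. The last expression tends to (20). This proves Theorem 2(3). ∎

### 5.3 Upper bound in the thermodynamic limit

Fix $\beta\le1$ with $s_\beta>s_i-T$, and take $b\in(s_i-T,s_\beta)$. We let $d\to\infty$ in Proposition 1.

**The initial state.** Since $\rho_i$ has mass one, $|\{H_i\le E\}|\le e^E$. By (16), for each integer $k\ge1$ and $d>k$,

$$
\mathbb E\Big(\frac{|z^*|^2}{2d}\Big)^k\ \le\ \Big(\frac{(d!)^{1/d}}{2\pi d}\Big)^k\exp\Big(d\,\Gamma_i^{(d)}(1-k/d)\Big)\ \longrightarrow\ e^{ks_i}.
$$

The limit uses Stirling's formula, convexity, and differentiability of $\Gamma_i$ at $1$. In the other direction, (c) gives $a\ge s(\rho_i)\to s_i$.

It follows that $a\to s_i$, and that $|z^*|^2/(2d)\to e^{s_i}$ in probability with all moments bounded. Consequently $|y|^2/(2d)\to e^b$ in the same sense, and

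$$
|B_{|y|}|^{1/d}\to2\pi e\cdot e^b\qquad\text{in probability}.
$$

**The final state.** Fix $0<\eta<s_\beta-b$. Under the density proportional to $\rho_f^\beta$, Chernoff's bound gives $H_f/d\to-\Gamma_f'(\beta)$ in probability. For large $d$, the set

$$
\big\{\,|H_f/d+\Gamma_f'(\beta)|\le\eta\,\big\}
$$

therefore has probability at least $\frac12$. Bounding the density on this set shows that the $d$-th root of its volume is at least $2\pi e\cdot e^{s_\beta-\eta}-o(1)$.

With probability tending to one, this volume exceeds $|B_{|y|}|$. On that event (16) gives $H_f^*(y)/d\le-\Gamma_f'(\beta)+\eta$. The complementary event contributes $o(1)$ to the mean, by (17) and the moment bounds. Letting $\eta\to0$,

$$
\limsup_{d\to\infty}\frac{\mathbb EH_f^*(y)}{d}\le-\Gamma_f'(\beta).
$$

The upper limit of the right side of (18) is thus at most

$$
\Phi_T(s_i,b)+m\,(D_\beta+s_\beta-b).
$$

Letting $b\uparrow s_\beta$ and minimizing over $\beta$ proves the iterated limits.

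**Independent copies.** Here $\Gamma^{(d)}_{i,f}$ is smooth and does not depend on $d$. Write $\mathcal C_d$ for the cost of $d$ copies with the Lipschitz gradient forces of Section 2. Controlling blocks of $k$ copies separately gives

$$
\mathcal C_d\le\lfloor d/k\rfloor\,\mathcal C_k+k\,\mathcal C_1.
$$

Proposition 1 shows that $\mathcal C_1=O(\varepsilon^2)$. The joint upper limit of $\mathcal C_d/(d\varepsilon^2)$ is therefore at most $\limsup_\varepsilon\mathcal C_k/(k\varepsilon^2)$, which tends to $\mathcal E(m)$ as $k\to\infty$. The lower bound of Section 5.1 already holds for joint limits. ∎

### 5.4 The force profile

**Corollary.** *In the setting of Theorem 2(2) or Theorem 3, take any sequence of protocols with $\varepsilon\to\infty$ (and $d\to\infty$ in Theorem 3) whose normalized total cost tends to $\mathcal E(m)$. Then the distance in $L^2(0,T)$ from $\phi$ to the multiples of $e^{t/4}$ tends to zero.*

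*Proof.* Along any subsequence with $s(f_T)\to b$, the argument of Section 5.1 forces $\mathcal K/(d\varepsilon^2)\to\Phi_T(s_i,b)$. By (4), the Cauchy–Schwarz inequality (15) is then asymptotically an equality. ∎

This gives a test of a trained network that does not require knowing the optimal potential.

### 5.5 Erasure of a bit

For any $\alpha>0$, consider the double well

$$
U_i(q)=\begin{cases}\tfrac12\,(|q|-\alpha)^2,&|q|\le2\alpha,\\[2pt] q^2/8,&|q|\ge2\alpha.\end{cases}
$$

Below the barrier energy this is the bi-parabolic memory of [3, 4]. For every $E\ge0$, the set $\{U_i\le E\}$ has length $4\sqrt{2E}$, so $U_i$ is parabolic of width $2$. The erased state $U_f=(q-\alpha)^2/2$ has width $1$.

Theorem 2 and (24) give, for $T>\ln2$,

$$
\lim_{m\to\infty}\lim_{\varepsilon\to\infty}\frac{\mathcal C(\varepsilon,m\varepsilon^2)}{\varepsilon^2}=\frac{32}{27}\,\frac{(e^{T/2}-1)^4}{\big(e^{2T/3}-2^{2/3}\big)^3}. \tag{26}
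$$

This value does not depend on the separation of the wells. It diverges like $(T-\ln2)^{-3}$ as $T\downarrow\ln2$, and the limit is infinite for $T\le\ln2$. The transition from one well to two, which is the direction simulated in [6], has the limiting cost $\Phi_T(0,\ln2)$.

The lower bound is informative at experimental quality factors. For $T=2$, the value (26) is about $0.962$. At $\varepsilon=7$, inequality (5) shows that any exact erasure costs at least $0.94\,\varepsilon^2$.

Feedback on the momentum would be far cheaper. Draw the two endpoints independently and join them by bridges of the free process. The Gaussian transition kernel shows that this path law has divergence $\ln\varepsilon+O(1)$. The order $\varepsilon^2$ is therefore due to the restriction to forces depending on position.

### 5.6 Collective control can be strictly cheaper

The assumption on the shape of the potentials in Theorem 2(2) cannot simply be dropped. Take $d=1$, $U_i=q^4$, and a harmonic $U_f$ with the same entropy $s$. By equipartition, $h(\rho)+\ln\|\rho\|_\infty$ equals $3/4$ for $\rho_i$ and $1$ for $\rho_f$. Hence

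$$
\|\rho_f\|_\infty=e^{1/4}\,\|\rho_i\|_\infty.
$$

For smooth compactly supported forces, the maximum principle gives $\|f_T\|_\infty\le e^T\|\rho_i\|_\infty$. The same bound holds for every protocol. Indeed, its force can be approximated in $L^2(f_t\,dz\,dt)$ by such forces, and the final laws then converge in total variation, by Girsanov's theorem and Pinsker's inequality.

For $T<1/4$ it follows that $\mathrm{KL}(f_T|\rho_f)\ge c_T>0$ for all protocols and all $\varepsilon$. A single particle thus pays at least $c_T\,m\varepsilon^2$.

By Theorem 3, many copies steered by one interacting potential pay at most $(\Phi_T(s,s)+o(1))\,\varepsilon^2$ each, for every fixed $m$. The ratio of the two costs is unbounded as $m\to\infty$.

## 6. Conclusion

We have bounded the cost of steering an underdamped diffusion by a position-dependent force, over all protocols and at every friction. At low friction the bound gives the exact limit of the penalized problem for rearranged paraboloids, and for general shapes in the thermodynamic limit under the hypotheses of Theorem 3. In these cases an asymptotically optimal protocol merges the state into one harmonic well, follows the schedule (19), and unfolds the result into the target. For the computations of [6], Theorem 1 provides a rigorous lower bound, and Theorem 2 a non-Gaussian benchmark far from the overdamped regime.

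Three questions are not settled here.

- For a single particle with general wells, including the quartic pair of [6], Theorem 2(1) and Proposition 1 give two bounds that need not agree.
- For non-Gaussian end states, our upper bounds take $\varepsilon\to\infty$ before $m\to\infty$. For the full bridge we prove only the lower bound.
- Lemma 3 does not estimate the complexity of the fast stages, so the upper bounds come without a rate.
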